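# Column Order and the Relaxation Time of the Monotone Chain for Two-rowed Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perfect sampler of Kijima and Matsui for $2\times n$ contingency tables runs a Markov chain that resamples a uniformly chosen pair of consecutive columns. Its analysis assumes that the column sums are sorted. This paper determines the effect of an arbitrary order. For column sums $s_1,\dots,s_n$, put
$$H(s)=\max_{i<j}\ \min\Big\{\sum_{l\le i}s_l^2,\ \sum_{l\ge j}s_l^2\Big\}\cdot\sum_{l=i}^{j}\frac1{s_l^2}.$$
We show that the relaxation time, maximized over the row sums, is $\Theta(n^3+nH(s))$, with absolute constants. Hence the sampler takes expected polynomial time for all row sums if and only if $H(s)$ is polynomially bounded in $n$ and $\ln N$, where $N$ is the table total. The lower bound comes from linear statistics of the table. We also show that when the pair is chosen non-uniformly, linear statistics can underestimate the relaxation time by a factor $\Omega(n)$.

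## 1 Introduction

In this paper, we ask which orders of the columns make the monotone chain for $2\times n$ contingency tables fast, and how slow the other orders are. We answer with an explicit formula. In the worst case over the row sums, the relaxation time is within absolute constant factors of $n^3+nH(s)$. The formula treats a column with sum $s_l$ as having mass $s_l^2$ and resistance $s_l^{-2}$. An order is slow exactly when a large resistance separates two large masses.

The chain was introduced by Kijima and Matsui [11]. They restricted the heat-bath chain of Dyer and Greenhill [8] to consecutive columns, which makes it monotone, and applied coupling from the past (CFTP) [18]. Under the condition $s_1\ge\dots\ge s_n$, they obtained expected running time $O(n^3\ln N)$ by path coupling. They also reported that the mean coalescence time rises from about 20 for $s=(500,498,1,1)$ to about two million for $s=(500,1,1,498)$. The values of $H$ for these two orders are about $2$ and $5\times10^5$. We have not found an analysis of the unsorted chain in the literature.

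Uniformly distributed tables with given margins are used to calibrate tests of independence, and many samplers are known. Besides [8], there are the chains analyzed by Hernek [10] and by Cryan, Dyer, Goldberg, Jerrum and Martin [6], and the exact samplers in [7, 17]. None of these works analyzes the chain on consecutive columns.

The chain is also a conservative particle system on a segment. For equal column sums, its spectral gap follows from Wilson's method [20]; see Caputo, Labbé and Lacoin [3] for continuous analogues. Diffusive gap bounds for lattice gases go back to Lu and Yau [14], and Quastel and Yau [19] treated exclusion in a bounded inhomogeneous field. Linear statistics determine the gap of the symmetric exclusion process on every weighted graph, by the theorem of Caputo, Liggett and Richthammer [4]. Kim, Quattropani and Sau [12] proved this up to a constant for uniform resampling without capacities; see also [5]. These reductions to linear statistics concern generators that preserve linear functions. With unequal column sums, our chain in general does not. We show that for non-uniform rates the reduction itself fails, even on a path.

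Our upper bound uses the martingale decomposition of Lu and Yau. The main step bounds the influence of an end column by a flow obtained from a monotone coupling. This flow moves one unit at a time. After the other columns are grouped into short blocks, it varies slowly enough to be carried by steps as long as the local column sums allow. This is why no factor is lost when the column sums occupy many scales.

Section 2 reviews the chain and the known tools. Section 3 states the main theorem and its consequences. We estimate the influence of an end column in Section 4 and prove the main theorem in Section 5. Section 6 treats the non-uniform choice of pairs.

## 2 Review of the Chain and Known Inequalities

We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$, and $A\asymp B$ when $A\lesssim B\lesssim A$. The unit vectors are denoted by $e_k$, and $\nabla v(a)=v(a+1)-v(a)$.

Let $n\ge2$, let $s_1,\dots,s_n$ be positive integers with sum $N$, and let the row sums be $r$ and $N-r$, where $1\le r\le N-1$. We identify a table with its first row, so the state space is
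$$\Omega=\{x\in\mathbb Z^n : 0\le x_l\le s_l,\ \textstyle\sum_l x_l=r\}.$$
Let $\pi$ be the uniform distribution on $\Omega$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Put $h_k=x_1+\dots+x_k$.

A transition chooses $k\in\{1,\dots,n-1\}$ uniformly and resamples $(x_k,x_{k+1})$ uniformly, keeping their sum. This changes only $h_k$. Let $E_k$ be the corresponding conditional expectation, and put $D_k(f)=\|f-E_kf\|$. The transition matrix is the average of the projections $E_k$, so its eigenvalues are nonnegative. The *relaxation time* is the inverse spectral gap
$$\tau(r,s)=\max_{f\text{ nonconstant}}\frac{(n-1)\operatorname{Var}f}{\sum_kD_k(f)^2}.\tag{1}$$

**Theorem 2.1** (Kijima and Matsui [11])

(a) *For every $s$, the chain has an update function that preserves the coordinatewise order of $(h_k)$. This order has a maximum and a minimum table.*

(b) *If $s_1\ge\dots\ge s_n$, then $\tau(r,s)\le n(n-1)^2$.*

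Part (b) follows from inequality (4) of [11], since the contraction factor of a coupling bounds the second eigenvalue [13, Theorem 13.1]. We use it only for at most ten columns with equal sums.

**Theorem 2.2** (Weighted Hardy inequality [15, 16]) *For finite nonnegative sequences $(w_i)$, $(b_i)$ and real $(\xi_i)$,*
$$\sum_iw_i\Big(\sum_{l\ge i}\sqrt{b_l}\,\xi_l\Big)^2\le4\max_j\Big(\sum_{i\le j}w_i\sum_{l\ge j}b_l\Big)\sum_l\xi_l^2 .$$

We need two standard special cases for a finitely supported function $v$ on $\{0,1,\dots\}$:
$$\sum_{a\ge1}\frac{v(a)^2}{a^2}\lesssim\sum_{a\ge0}(\nabla v(a))^2\qquad\text{if }v(0)=0,\tag{2}$$
$$\sum_{a\ge0}(1+a)^{b-3}v(a)^2\lesssim\sum_{a\ge0}(1+a)^{b-1}(\nabla v(a))^2\qquad\text{if }b\in\{3,4,5\}.\tag{3}$$

A nonnegative sequence $c$ is *log-concave* if its support is an interval and $c(a)^2\ge c(a-1)c(a+1)$. Products and convolutions preserve this property.

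**Theorem 2.3** ([1]) *An integer random variable $X$ with a log-concave law satisfies $\max_a\Pr(X=a)\asymp(1+\operatorname{Var}X)^{-1/2}$.*

Lastly, we need an explicit form of Efron's monotonicity theorem [9]. Let $c_1,\dots,c_m$ be log-concave, where $c_k$ has support $\{0,\dots,S_k\}$. Put $Z_k=c_k*\dots*c_m$ and $Z_{m+1}=\mathbf 1_{\{0\}}$. When $Z_k(M)>0$, let
$$\rho_{k,M}(a)=c_k(a)Z_{k+1}(M-a)/Z_k(M),$$
and let $Q_{k,M}$ be its distribution function. When also $Z_k(M+1)>0$ and $\rho_{k,M}(a)>0$, put
$$\gamma_k(M,a)=\frac{Q_{k,M+1}(a)-Q_{k,M}(a-1)}{\rho_{k,M}(a)}.\tag{4}$$
In all other cases put $\gamma_k(M,a)=0$.

**Lemma 2.4** *We have $0\le\gamma_k\le1$. Let $y$ have law proportional to $\prod_kc_k(y_k)$ on the vectors with sum $M$, and assume $Z_1(M+1)>0$. Put $M_k=y_k+\dots+y_m$. Scan $k=1,2,\dots$, passing $k$ with probability $\gamma_k(M_k,y_k)$, and let $J$ be the first index not passed. Then $k$ is reached only if $Z_k(M_k+1)>0$, and $y+e_J$ has the corresponding law on the vectors with sum $M+1$.*

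**Proof:** By log-concavity, $\rho_{k,M+1}(a)/\rho_{k,M}(a)$ is nondecreasing in $a$, and $\rho_{k,M+1}(a+1)/\rho_{k,M}(a)$ is nonincreasing. Hence
$$Q_{k,M}(a-1)\le Q_{k,M+1}(a)\le Q_{k,M}(a).$$
So the quantile coupling of the two laws keeps the value $a$ with probability $\gamma_k(M,a)$, and otherwise raises it by one. If it is raised, the remaining coordinates already have the required conditional law. If it is kept, their sum has to be raised to the next value, which is feasible, and we apply induction. At the last index we have $\gamma_m=0$. □

Iterating the lemma couples the laws for any two feasible sums so that the vectors are ordered coordinatewise.

## 3 Relaxation Time for an Arbitrary Column Order

The following is our main result.

**Theorem 3.1** *Let $n\ge2$ and let $s$ be any vector of positive column sums.*

(a) *For every $r$, we have $\tau(r,s)\lesssim n^3+nH(s)$.*

(b) *We have $\tau(1,s)\gtrsim n^3$. If $H(s)\ge n^2$, then $\tau(\lfloor N/2\rfloor,s)\gtrsim nH(s)$.*

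*In particular, $\max_r\tau(r,s)\asymp n^3+nH(s)$.*

Thus the bound $O(n^3)$ holds for all row sums if and only if $H(s)=O(n^2)$. We prove the theorem in Sections 4 and 5, and first derive two consequences.

**Corollary 3.2**

(a) *If $u_l\le s_l\le\kappa u_l$ for a positive unimodal sequence $u$, then $\max_r\tau(r,s)\lesssim\kappa^2n^3$.*

(b) *Let $s_{(1)}\ge\dots\ge s_{(n)}$ be the sorted column sums. The maximum of $\tau$ over all orders and all row sums is*
$$\asymp\ n\Big(\sum_{l\ge2}s_{(l)}^2\Big)\Big(\sum_{l\ge1}s_{(l)}^{-2}\Big).$$

**Proof:** (a) Fix $i<j$. Either $u_i$ is the maximum of $u$ on $[1,i]$ and its minimum on $[i,j]$, or the mirror statement holds for $u_j$. Therefore $H(s)\le\kappa^2H(u)\le\kappa^2n^2$.

(b) Let $P$ be the product of the two sums. Every order has $H\le P$, and $P\ge(n-1)^2$ by the Cauchy–Schwarz inequality. Now place $s_{(1)},s_{(3)},\dots$ from the left end and $s_{(2)},s_{(4)},\dots$ from the right end. Take $i=\lceil n/4\rceil$ and $j=n+1-i$. Both outer sums in the definition of $H$ are at least $\frac14\sum_{l\ge2}s_{(l)}^2$, and $[i,j]$ contains the smaller half of the columns. So $H\ge P/8$. □

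For example, the column sums $1,2,\dots,n$ give $\max_r\tau\asymp n^3$ in the best order and $\max_r\tau\asymp n^4$ in the worst.

Let $T_*$ be the coalescence time of the update function in Theorem 2.1. The monotone CFTP algorithm of [11] simulates between $T_*$ and $8T_*$ transitions.

**Corollary 3.3** *For every $s$,*
$$n^3+nH(s)\ \lesssim\ \max_r\mathrm E[T_*]\ \lesssim\ (n^3+nH(s))\,n\ln N .$$
*Hence, on a family of column sum vectors, the expected running time is polynomial in $n$ and $\ln N$ for all row sums if and only if $H(s)$ is.*

**Proof:** Let $\delta(t)$ be the largest total variation distance at time $t$ between two starting states. The standard spectral bounds [13, Chapter 12] give
$$(1-1/\tau)^t\le\delta(t)\le|\Omega|^{1/2}e^{-t/\tau}.$$
Since $\Pr(T_*>t)\ge\delta(t)$, we have $\mathrm E[T_*]\ge\tau$. Next, $\sum_kh_k$ is a strictly increasing integer function with values in $[0,nN]$. Comparing its means in the two extreme chains gives $\Pr(T_*>t)\le nN\delta(t)$. Since $|\Omega|\le N^n$, we get $\mathrm E[T_*]\lesssim\tau n\ln N$. Now apply Theorem 3.1. □

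## 4 Influence of an End Column

Fix a function $f$ on $\Omega$, and put $A_l^2=\sum_{|k-l|\le9}D_k(f)^2$. In this section we prove the following estimate, which is uniform in $r$.

**Theorem 4.1** $\displaystyle\ \big\|\mathrm E[f\mid x_1]-\mathrm Ef\big\|\lesssim\sum_{l=1}^n\Big(1+\frac{s_1}{s_l}\Big)A_l .$

Let $B_0=\{1\}$. If $n\ge4$, divide the other columns into consecutive blocks $B_1,\dots,B_m$, each of three, four or five columns. If $n\le3$, take $m=1$ and $B_1=\{2,\dots,n\}$. Put $y_k=\sum_{l\in B_k}x_l$ and $S_k=\sum_{l\in B_k}s_l$.

Let $c_k(a)$ be the number of fillings of $B_k$ with sum $a$. This sequence is symmetric and log-concave, and $c_0=1$ on its support. For $y\in\mathbb Z^{m+1}$ put $\mu(y)=\prod_kc_k(y_k)/|\Omega|$. The block sums have law $\mu$ on
$$\mathcal Y=\{y:0\le y_k\le S_k,\ \textstyle\sum_ky_k=r\}.$$
Put $g(y)=\mathrm E[f\mid y]$, and define
$$\Lambda_k(a)=\frac1{1+\min\{a,S_k-a\}}\qquad(0\le a\le S_k).$$

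Counting the fillings with one marked unit gives $(a+1)c_k(a+1)\le(a+|B_k|)c_k(a)$. Together with symmetry, this yields
$$|c_k(a\pm1)-c_k(a)|\lesssim\Lambda_k(a)c_k(a)\qquad(0\le a\le S_k).\tag{5}$$
It also shows that $\mu$ has comparable values at points of its support that are at bounded $\ell^1$ distance. We use this without further comment.

For $0\le k<m$, let $t_k$ be the least column sum in $B_k\cup B_{k+1}$. Let $G_k^2$ be the sum of $D_l(f)^2$ over the pairs $\{l,l+1\}\subseteq B_k\cup B_{k+1}$.

First, we bound the cost of a short move between two blocks.

**Lemma 4.2** *Let $\nu$ be a measure on pairs $(y,y')\in\mathcal Y^2$ that agree outside $\{k,k+1\}$ and satisfy $|y_k-y_k'|\le\lceil t_k/2\rceil$. If both marginals of $\nu$ are $\lesssim\mu$, then $\int(g(y)-g(y'))^2\,d\nu\lesssim G_k^2$.*

**Proof:** Write $t=t_k$, $d=\lceil t/2\rceil$ and $I=B_k\cup B_{k+1}$. Given $(y,y')$, choose $x$ and $x'$ uniformly with these block sums. Make them equal outside $I$, and ordered on each of the two blocks by Lemma 2.4. Then $|x_l-x_l'|\le d$ for all $l$, and the resulting measure $\tilde\nu$ has marginals $\lesssim\pi$. By Jensen's inequality it suffices to bound $\int(f(x)-f(x'))^2\,d\tilde\nu$.

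For $l\in I$, consider the intervals $[a,a+t]\subseteq[0,s_l]$ in which $a$ is a multiple of $d$ or $a=s_l-t$. Each integer lies in at most four of them. Since $2d-1\le t$, any two integers of $[0,s_l]$ at distance at most $d$ lie in a common one.

A *cell* is a nonempty subset of $\Omega$ obtained by fixing $x$ outside $I$ and restricting each $x_l$, $l\in I$, to one such interval. Each pair in the support of $\tilde\nu$ lies in a cell, so
$$\int(f(x)-f(x'))^2\,d\tilde\nu\lesssim\sum_{\text{cells }C}\pi(C)\operatorname{Var}(f\mid C).$$
A cell is a translate of a set of tables with at most ten columns, all of sum $t$. Moreover $E_lf$ is unchanged by resampling the pair $\{l,l+1\}$ inside the cell. Hence Theorem 2.1(b) gives
$$\pi(C)\operatorname{Var}(f\mid C)\lesssim\sum_{\{l,l+1\}\subseteq I}\ \sum_{x\in C}\pi(x)(f-E_lf)(x)^2 .$$
Every $x$ lies in at most $4^{10}$ cells, and the lemma follows. □

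A *$k$-flow* is a real function $F$ on $\mathbb Z^{m+1}$ such that $F(z)\ne0$ only if $z+e_k$ and $z+e_{k+1}$ both lie in $\mathcal Y$. Its divergence is $\operatorname{div}F(y)=F(y-e_{k+1})-F(y-e_k)$. For $F$ and for its divergence we use the norm $\|F\|_*^2=\sum F^2/\mu$, summed over the support of $\mu$. The next lemma shows that a slowly varying flow gains a factor $t_k$.

**Lemma 4.3** *Every $k$-flow $F$ satisfies*
$$\Big|\sum_zF(z)\big(g(z+e_{k+1})-g(z+e_k)\big)\Big|\lesssim\Big(\|\operatorname{div}F\|_*+\frac{\|F\|_*}{t_k}\Big)G_k .$$

**Proof:** Let $d=\lceil t_k/2\rceil$. Let $\chi$ be the probability vector on $\{0,\dots,d-1\}$ proportional to $\min\{a+1,d-a\}$, extended by zero. Then $\sum\chi^2\lesssim d^{-1}$ and $\sum(\nabla\chi)^2\lesssim d^{-3}$. Put $F_j(z)=\chi(z_k-j)F(z)$, so that $F=\sum_jF_j$. We have
$$\operatorname{div}F_j(y)=\chi(y_k-j)\operatorname{div}F(y)+\nabla\chi(y_k-1-j)\,F(y-e_k),$$
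and therefore
$$\sum_j\|\operatorname{div}F_j\|_*^2\lesssim d^{-1}\|\operatorname{div}F\|_*^2+d^{-3}\|F\|_*^2.\tag{6}$$

A *$j$-segment* is a subset of $\mathcal Y$ obtained by fixing the coordinates outside $\{k,k+1\}$ and requiring $j\le y_k\le j+d$. The function $\operatorname{div}F_j$ is supported on the $j$-segments and sums to zero on each. Let $g_j(y)$ be the $\mu$-mean of $g$ on the $j$-segment containing $y$. Then the sum in the lemma equals $\sum_j\sum_y\operatorname{div}F_j(y)\,(g-g_j)(y)$.

Draw $Y$ from $\mu$, draw $j$ uniformly from $\{Y_k-d,\dots,Y_k\}$, and draw $Y'$ from $\mu$ conditioned on the $j$-segment of $Y$. Then $Y'$ also has law $\mu$, and Lemma 4.2 gives
$$\sum_j\ \sum_{y:\,j\le y_k\le j+d}\mu(y)(g-g_j)(y)^2=\frac{d+1}2\,\mathrm E\big(g(Y)-g(Y')\big)^2\lesssim d\,G_k^2 .$$
Combine this with (6) by the Cauchy–Schwarz inequality. □

Next, we prepare the source of the flow. Let $p$ be the law of $x_1=y_0$. It is log-concave, with support $\{a_-,\dots,a_+\}$, say. So $q(a)=p(a+1)/p(a)$ is nonincreasing on the support. Let $u$ be a function of $y_0$ with $\mathrm Eu=0$ and $\|u\|\le1$. Define
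$$U(a)=\sum_{b\ge a}u(b)p(b),\qquad R(a)=U(a)/p(a),$$
with $R=0$ off the support. Note that $R(a_-)=0$. Inside a norm, $R$ means $R(y_0)$ and $\Lambda_k$ means $\Lambda_k(y_k)$. Part (a) below is a one-dimensional Bochner-type identity; compare [2].

**Lemma 4.4**

(a) $\displaystyle\sum_{a=a_-}^{a_+-1}p(a+1)(\nabla R(a))^2+\sum_{a=a_-+1}^{a_+}p(a)\big(q(a-1)-q(a)\big)R(a)^2=\|u\|^2\le1.$

(b) $\|R\Lambda_0\|\lesssim1$ *and* $\|R\|\lesssim s_1$.

(c) *If $n\ge4$ and $k\ge1$, then $\|R\Lambda_k\|\lesssim1+s_1/t$, where $t=\min_{l\in B_k}s_l$.*

**Proof:** (a) We have $u(a)=R(a)-q(a)R(a+1)$. Square this, sum against $p$, and use $R(a_-)=0$ and $q(a_+)=0$.

(b) Put $V=R\sqrt p$. For $a$ in the support, with $q=q(a)$,
$$\sqrt q\,R(a+1)-R(a)=\frac{\sqrt q}{1+\sqrt q}\,\nabla R(a)-\frac{u(a)}{1+\sqrt q}.$$
Thus $|\nabla V(a)|\le\sqrt{p(a+1)}\,|\nabla R(a)|+\sqrt{p(a)}\,|u(a)|$, and (a) gives $\sum(\nabla V)^2\le4$. Since $V(0)=V(s_1+1)=0$, applying (2) from both ends gives $\sum V^2\Lambda_0^2\lesssim1$. The second claim follows because $\Lambda_0\gtrsim1/s_1$.

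(c) Let $b=|B_k|$. For $a\le t$ we have $c_k(a)=\binom{a+b-1}{b-1}\asymp(1+a)^{b-1}$. Given a function $w$ on $\{0,\dots,S_k\}$, apply (3) to $w(a)(1-a/t)_+$, and use $(1+a)^{-2}\le4t^{-2}$ for $a>t/2$. We obtain
$$\sum_a\frac{c_k(a)w(a)^2}{(1+a)^2}\lesssim\sum_{a<S_k}c_k(a)(\nabla w(a))^2+\frac1{t^2}\sum_ac_k(a)w(a)^2.\tag{7}$$

Fix the coordinates other than $0$ and $k$, so that $y_0+y_k=M$ is fixed, and take $w(a)=R(M-a)$. Sum (7) over the fixed coordinates with the weights $\prod_{l\ne0,k}c_l(y_l)/|\Omega|$. The left side becomes $\|R/(1+y_k)\|^2$. The last term becomes $\|R\|^2/t^2\lesssim s_1^2/t^2$.

The differences $\nabla w$ between two points of $\mathcal Y$ contribute $O(1)$ by (a). Every other nonzero difference involves exactly one point of $\mathcal Y$, and that point has $y_0\in\{0,s_1\}$. So these differences contribute $\lesssim\|R\Lambda_0\|^2\lesssim1$.

The same argument with $a=S_k-y_k$ bounds $\|R/(1+S_k-y_k)\|$. □

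Lastly, we construct the flow.

**Proof of Theorem 4.1:** If column $l$ attains $t_k$, then $G_k\le A_l$, and a column plays this role for at most two values of $k$. So by duality it suffices to show, for every $u$ as above, that
$$|\mathrm E[ug]|\lesssim\sum_{k=0}^{m-1}\Big(1+\frac{s_1}{t_k}\Big)G_k.\tag{8}$$
With $\psi(a)=\mathrm E[g\mid y_0=a]$, summation by parts gives
$$-\mathrm E[ug]=\sum_{a_-<a\le a_+}U(a)\big(\psi(a-1)-\psi(a)\big).\tag{9}$$

If $n\le3$, this is the sum in Lemma 4.3 for the $0$-flow $F(z)=U(z_0+1)$ on the line $z_0+z_1=r-1$. Here $\|\operatorname{div}F\|_*=\|u\|$ and $\|F\|_*=\|R\|\lesssim s_1$, so (8) follows. From now on let $n\ge4$.

*Step 1. Choice of the row.* We may assume that
$$U(a)\ne0\ \Longrightarrow\ p(a)\le2p(a-1).\tag{10}$$
Indeed, let $\eta(a)=\min\{1,(2-q(a-1))_+\}$ for $a_-<a\le a_++1$, and let $\eta(a_-)=0$. The function $\eta U$ arises in place of $U$ from the mean-zero function
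$$u'(a)=\eta(a+1)u(a)+\big(\eta(a)-\eta(a+1)\big)R(a).$$
For $a>a_-$ we have $(\eta(a)-\eta(a+1))^2\le q(a-1)-q(a)$. So $\|u'\|\le2$ by Lemma 4.4(a), and $u'/2$ satisfies (10).

The remainder $u-u'$ has norm at most $3$. It corresponds to $(1-\eta)U$, which vanishes unless $p(a)>p(a-1)$. It therefore satisfies (10) after the two rows are exchanged, an operation that does not affect (8).

*Step 2. The flows.* Draw $y$ from $\mu$. If $R(y_0)\ne0$, put $z=y-e_0$ and choose $J$ by applying Lemma 2.4 to $(y_1,\dots,y_m)$. Then (9) becomes
$$-\mathrm E[ug]=\mathrm E\big[R(y_0)\big(g(z+e_J)-g(z+e_0)\big)\big].\tag{11}$$
Put $v_k(y)=\prod_{l=1}^k\gamma_l(M_l,y_l)$, which is $\Pr(J>k\mid y)$.

Call an index $k$ *full* in a vector if the $k$th coordinate equals $S_k$. Neither $0$ nor $J$ is full in $z$. We telescope the difference in (11) along the indices that are not full in $z$. A term $g(z+e_j)-g(z+e_i)$ is *short* if $j=i+1$, and *long* otherwise.

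The short terms with $i=k$ add up to the sum in Lemma 4.3 for the $k$-flow
$$F_k(z)=\mu(y)R(y_0)v_k(y),\qquad y=z+e_0 .$$
This formula applies when $y\in\mathcal Y$, $y_0\ge1$, and neither $k$ nor $k+1$ is full in $z$. We call such $y$ *admissible*. Otherwise $F_k(z)=0$. Clearly $\|F_k\|_*\le\|R\|\lesssim s_1$.

*Step 3. Short terms.* By Lemma 4.3, it suffices to show that
$$\|\operatorname{div}F_k\|_*\lesssim1+s_1/t_k.\tag{12}$$
For $k=0$,
$$\operatorname{div}F_0(y)=\mu(y+e_0-e_1)R(y_0+1)-\mu(y)R(y_0)\mathbf 1_{\{y_1<S_1\}}.$$
By (5), its absolute value is
$$\lesssim\ \mu(y+e_0-e_1)|\nabla R(y_0)|+\mu(y)|R(y_0)|\big(\Lambda_0(y_0)+\Lambda_1(y_1)\big).$$
So (12) follows from Lemma 4.4.

Now let $k\ge1$. For $l\ge1$ put $\lambda_l(M)=\sum_a\rho_{l,M}(a)\Lambda_l(a)$. Then $\lambda_l(M_l)=\mathrm E[\Lambda_l\mid y_0,\dots,y_{l-1}]$, and hence
$$\|R\,\lambda_l(M_l)\|\le\|R\Lambda_l\|.\tag{13}$$
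Suppose that $Z_l(M)$ and $Z_l(M+1)$ are positive. The quantile coupling changes $a$ by at most one, so $\lambda_l(M)\asymp\lambda_l(M+1)$. By (5),
$$Z_l(M+1)\ge\sum_{a=0}^{S_l}c_l(a+1)Z_{l+1}(M-a)\ge\big(1-C\lambda_l(M)\big)Z_l(M),\tag{14}$$
and in the same way $Z_l(M)\ge(1-C\lambda_l(M+1))Z_l(M+1)$.

Each value of $\operatorname{div}F_k$ has the form $F_k(y^+-e_0)-F_k(y-e_0)$, where $y^+=y+e_k-e_{k+1}$. If only one of $y,y^+$ is admissible, that vector has $\Lambda_k+\Lambda_{k+1}\ge\frac12$. These values contribute $\lesssim\|R\Lambda_k\|+\|R\Lambda_{k+1}\|$ to the norm.

Suppose that both are admissible. They share the sum $M=M_k$ and the factor $R(y_0)v_{k-1}(y)$. We may assume that this factor is nonzero, so that $Z_k(M+1)>0$. Put $a=y_k$ and
$$\varepsilon(y)=\Lambda_k(y_k)+\Lambda_{k+1}(y_{k+1})+\lambda_k(M_k)+\lambda_{k+1}(M_{k+1}).$$
From (4),
$$\gamma_k(M,a+1)-\gamma_k(M,a)=\Big(\frac{\rho_{k,M+1}(a+1)}{\rho_{k,M}(a)}-1\Big)+\gamma_k(M,a+1)\Big(1-\frac{\rho_{k,M}(a+1)}{\rho_{k,M}(a)}\Big).$$
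The two ratios equal
$$\frac{c_k(a+1)}{c_k(a)}\cdot\frac{Z_k(M)}{Z_k(M+1)}\qquad\text{and}\qquad\frac{c_k(a+1)}{c_k(a)}\cdot\frac{Z_{k+1}(M-a-1)}{Z_{k+1}(M-a)}.$$
By (5), (14) and its companion, both are $1+O(\varepsilon)$ when $\varepsilon$ is below a small absolute constant. Since $0\le\gamma_k\le1$, the difference is $O(\varepsilon)$ in every case. Also $|\mu(y^+)-\mu(y)|\lesssim\varepsilon\mu(y)$ by (5).

So the value of $\operatorname{div}F_k$ is $O(\mu(y)|R(y_0)|\varepsilon(y))$. Now (13) and Lemma 4.4(c) give (12).

*Step 4. Long terms.* We first show that, whenever $R(y_0)\ne0$, $j\ge1$ and $T\subseteq\{1,\dots,m\}\setminus\{j\}$,
$$\Pr(j\text{ and all of }T\text{ are full}\mid y_0)\le2^{-|T|}\Pr(j\text{ is full}\mid y_0).\tag{15}$$

Let $M=r-y_0$ and fix $l\ge1$. Let $Z'$ be the convolution of the $c_i$ with $i\ne0,l$. Suppose that $l$ can be full, that is, $Z'(M-S_l)>0$, and put $\kappa=Z'(M-S_l+1)/Z'(M-S_l)$. Log-concavity gives $Z'(i+1)\le\kappa Z'(i)$ for $i\ge M-S_l$. Therefore, by (10),
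$$\kappa\ge\frac{Z_1(M+1)}{Z_1(M)}=\frac{p(y_0-1)}{p(y_0)}\ge\frac12 .$$
Given $y_0$, the probabilities of $y_l=S_l-1$ and $y_l=S_l$ are in the ratio $|B_l|\kappa\ge1$. So $l$ is full with probability at most $\frac12$.

Conditioning some other indices to be full makes the sum of the remaining coordinates as small as possible. By Lemma 2.4, this cannot increase the probability that $l$ is full. This proves (15).

Consider a long term with indices $i<j$, and put $\zeta=z+e_i+e_j$. All the vectors $\zeta-e_l$ with $i\le l\le j$ lie in $\mathcal Y$. Moving a hole across the full blocks gives
$$|g(z+e_j)-g(z+e_i)|\le\sum_{k=i}^{j-1}\Delta_k(\zeta),\qquad\Delta_k(\zeta)=|g(\zeta-e_k)-g(\zeta-e_{k+1})|.$$

Fix $k$. Let $\mathcal Y_k$ be the set of $y$ with $R(y_0)\ne0$ for which $z$ has successive non-full indices $i\le k<j$ with $j\ge i+2$. Such a $y$ determines $i$, $j$ and $\zeta=\zeta(y)$. Let $\omega(y)$ be the number of elements of $\mathcal Y_k$ that give the same $\zeta$. The total contribution of $\Delta_k$ to (11) is at most
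$$\Big(\sum_{y\in\mathcal Y_k}\mu(y)R(y_0)^2\omega(y)\Big)^{1/2}\Big(\sum_{y\in\mathcal Y_k}\frac{\mu(y)\Delta_k(\zeta(y))^2}{\omega(y)}\Big)^{1/2}.\tag{16}$$
The second factor is $\lesssim G_k$ by Lemma 4.2, because $\mu(y)\asymp\mu(\zeta-e_k)\asymp\mu(\zeta-e_{k+1})$.

For $y\in\mathcal Y_k$, some positive index $l\in\{k,k+1\}$ is full in $y$. Let $I$ be the maximal interval of positive indices that contains $l$ and is full in $\zeta(y)$. Every preimage of $\zeta(y)$ has $i+1,j-1\in I$, so $\omega(y)\le|I|^2$.

All but at most two indices of $I$ are full in $y$. By (15) and a union bound over the position of $I$ and the exceptions,
$$\Pr(y\in\mathcal Y_k,\ l\text{ is full},\ |I|=L\mid y_0)\lesssim L^32^{-L}\Pr(l\text{ is full}\mid y_0).$$
Multiply by $L^2$ and sum over $L$. Since $\Lambda_l=1$ when $l$ is full, the first factor in (16) is
$$\lesssim\ \|R\Lambda_k\|+\|R\Lambda_{k+1}\|\ \lesssim\ 1+s_1/t_k .$$
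Summing over $k$ and adding the short terms proves (8). □

## 5 Bounds on the Relaxation Time

Let $W=\sum_ls_l^2$. Choose an index $j^*$ such that $\sum_{l<j^*}s_l^2\le W/2$ and $\sum_{l>j^*}s_l^2\le W/2$. For $i<j^*$ put
$$W_i=\sum_{l\le i}s_l^2,\qquad H_i=W_i\sum_{l=i}^{j^*}s_l^{-2},$$
and define $H_i$ for $i>j^*$ by the mirror formula. Then
$$\max_{i\ne j^*}H_i\le H(s)\le2\max_{i\ne j^*}H_i.\tag{17}$$
The first inequality uses the pair $i,j^*$ in the definition of $H$. The second follows by splitting the interval $[i,j]$ at $j^*$, or by extending it to $j^*$.

**Proof of Theorem 3.1(a):** Fix $f$, and let $A_l$ be as in Section 4. Let $\varphi(i)$ be the sum of $A_l/s_l$ over all $l$ between $i$ and $j^*$, including both.

Starting from $I=\{1,\dots,n\}$, repeatedly delete an endpoint $i\ne j^*$ of $I$ whose value of $\varphi$ is at least that of the other endpoint. Stop when $I=\{j^*\}$. At each deletion, $\sum_{l\in I}A_l/s_l\le2\varphi(i)$. This order depends on $f$ but is not random.

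Reveal the entries $x_i$ in this order, and let $\xi_i$ be the martingale increment of $f$ when $x_i$ is revealed. Then $\operatorname{Var}f=\sum_{i\ne j^*}\|\xi_i\|^2$.

Given the entries outside $I$, the entries in $I$ form a uniform table, and $i$ is an end column. Apply Theorem 4.1, or its mirror image, to this conditional law. For $\{k,k+1\}\subseteq I$, the conditional value of $D_k(f)^2$ has mean $D_k(f)^2$. So Minkowski's inequality gives
$$\|\xi_i\|\lesssim\sum_{l\in I}\Big(1+\frac{s_i}{s_l}\Big)A_l\le\sum_lA_l+2s_i\varphi(i).$$
By the Cauchy–Schwarz inequality, Theorem 2.2 on each side of $j^*$, and (17),
$$\operatorname{Var}f\lesssim n^2\sum_lA_l^2+\sum_{i\ne j^*}s_i^2\varphi(i)^2\lesssim\big(n^2+H(s)\big)\sum_lA_l^2 .$$
Since $\sum_lA_l^2\le19\sum_kD_k(f)^2$, the claim follows from (1). □

**Proof of Theorem 3.1(b):** For $r=1$, the chain moves a single unit along a path, and its gap is $(1-\cos(\pi/n))/(n-1)\asymp n^{-3}$.

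Let $r=\lfloor N/2\rfloor$ and $H(s)\ge n^2$. By (17) and symmetry, we may assume that $H_i\ge H(s)/2$ for some $i<j^*$. For $i\le k<j^*$ put $b_k=\min\{s_k,s_{k+1}\}^{-2}$, and let
$$b=\sum_kb_k\ge\frac12\sum_{l=i}^{j^*}s_l^{-2},\qquad f=\frac1b\sum_kb_kh_k .$$
The $k$th update moves $h_k$ within an interval of length at most $b_k^{-1/2}$. Hence $\sum_kD_k(f)^2\le1/(4b)$.

Now let the entries be independent and uniform, so that $\pi$ is their law given $\sum_lx_l=r$. Since $r$ is a mode of the sum, Theorem 2.3 shows that this event has probability $\gtrsim W^{-1/2}$.

Fix the entries strictly between $i$ and $j^*$. Then $f-h_i$ is constant. So the conditions $f\in[v,v+1)$ and $\sum_lx_l=r$ determine both $\sum_{l\le i}x_l$ and $\sum_{l\ge j^*}x_l$. By Theorem 2.3, they hold together with probability $\lesssim(W_iW)^{-1/2}$. Therefore
$$\pi\big(f\in[v,v+1)\big)\lesssim W_i^{-1/2}\qquad\text{for every }v.$$

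By Chebyshev's inequality, there is an absolute constant $C_0$ such that $\operatorname{Var}f\gtrsim W_i$ whenever $W_i\ge C_0$. In that case (1) gives $\tau\gtrsim nW_ib\gtrsim nH(s)$. Otherwise $n^2\le H(s)\le2C_0n$, so $nH(s)$ is bounded by an absolute constant and $\tau\ge1$ suffices. □

## 6 Non-uniform Choice of the Pair

Suppose now that the $k$th pair is chosen with probability $\theta_k>0$. The relaxation time $\tau$ is then the maximum of $\operatorname{Var}f/\sum_k\theta_kD_k(f)^2$. Let $\tau_{\rm lin}$ be the same maximum over linear functions of the table.

The lower bounds of Section 5 use only linear functions. In view of [4, 12], one might expect $\tau\asymp\tau_{\rm lin}$ for all $\theta$. This is false.

**Theorem 6.1** *For every $n\ge3$, there are margins with $\ln N\asymp n\ln n$ and positive probabilities $\theta_k$ such that $\tau\gtrsim n\,\tau_{\rm lin}$.*

**Proof:** Put $K=n-2$ and number the columns $0,\dots,K+1$. Define
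$$\sigma_1=1,\qquad s_k=(k+5)\sigma_k-1,\qquad\sigma_{k+1}=\sigma_k+s_k\qquad(1\le k\le K).$$
Let $s_0=s_{K+1}=r=S$, where $S=2\sigma_{K+1}$. Then $\ln N\asymp n\ln n$.

For $0\le k\le K$, put $m_k=\min\{s_k,s_{k+1}\}$ and $\theta_k=\theta/m_k^2$, where $\theta$ is the normalizing constant. Thus $m_0=5$ and $m_k=s_k$ for $k\ge1$. Write $h_k=x_0+\dots+x_k$.

Given $x_1,\dots,x_K$, the entry $x_0$ is uniform on $\{0,\dots,M\}$ for some $M\in(S/2,S]$. Hence the law of $(x_1,\dots,x_K)$ is within a factor $2$ of the uniform product law.

First, we bound $\tau_{\rm lin}$. The $k$th update has $m_k+1$ possible outcomes in each of the following cases:

- $k=0$ and $x_{K+1}\le S/2$;
- $k=K$ and $x_0\le S/2$;
- $1\le k<K$ and $s_k\le x_{k+1}\le s_{k+1}-s_k$.

Each of these events has probability at least $1/3$, so $D_k(h_k)\gtrsim m_k$. Up to an additive constant, a linear function has the form $f=\sum_k\beta_kh_k$. It satisfies $\sum_k\theta_kD_k(f)^2\gtrsim\theta\sum_k\beta_k^2$. Since $0\le h_k\le S$, it also satisfies $\operatorname{Var}f\le(K+1)S^2\sum_k\beta_k^2$. Thus $\tau_{\rm lin}\lesssim KS^2/\theta$.

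Next, put $d_0=0$ and $d_k=5\sigma_k\le s_k$, and consider
$$f=\min_{0\le k\le K}(h_k-d_k).$$
This is $x_0$ plus a function of $x_1,\dots,x_K$, so $\operatorname{Var}f\gtrsim S^2$.

Let $\mathcal A_k$ be the event that $k$ attains the minimum. If the $k$th update changes $f$, then the table with the smaller value lies in $\mathcal A_k$. For $k\ge1$ both values then lie in $[h_0-d_k,h_0]$, and for $k=0$ they differ by at most $5$. Hence $D_k(f)^2\le d_k^2\,\pi(\mathcal A_k)$ for $k\ge1$, and $D_0(f)^2\le25\,\pi(\mathcal A_0)$.

On $\mathcal A_k$ we have $x_k\le d_k$ if $k\ge1$. We also have, for every $l$ with $k<l\le K$,
$$x_l\ge d_l-d_k-\sum_{k<j<l}s_j\ge4\sigma_l .$$
Under the product law, the event $x_l\ge4\sigma_l$ has probability $(l+1)/(l+5)$. Therefore
$$\pi(\mathcal A_k)\lesssim\frac1{k+1}\prod_{l=k+1}^K\frac{l+1}{l+5}\lesssim\frac{(k+1)^3}{K^4}.$$
Since $d_k/m_k\lesssim1/(k+1)$, we obtain
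$$\sum_k\theta_kD_k(f)^2\lesssim\theta\sum_{k=0}^K\frac{k+1}{K^4}\lesssim\frac\theta{K^2}.$$
So $\tau\gtrsim K^2S^2/\theta\gtrsim n\,\tau_{\rm lin}$. □

## 7 Discussions

We determined the relaxation time of the monotone chain for every column order, in the worst case over the row sums. For this quantity, sorting is optimal up to a constant factor, and so is every order that is within a constant factor of a unimodal sequence.

In Theorem 4.1, the factor $1/s_l$ multiplies the terms $D_k(f)$ of all pairs near column $l$, and not only those of the two pairs containing it. This is harmless when all pairs have the same probability. In the example of Theorem 6.1 the ratios of neighbouring probabilities are unbounded, and linear statistics miss a factor of order at least $\ln N/\ln\ln N$. A formula for general probabilities is not known to us.

Two further questions remain. Theorem 3.1 does not determine $\tau(r,s)$ for each individual $r$. We expect that the column sums must then be truncated at a level depending on $r$. Also, the two bounds in Corollary 3.3 differ by a factor $n\ln N$, and for sorted columns the upper bound of [11] is better than ours by a factor $n$. We do not know whether $\mathrm E[T_*]=O((n^3+nH(s))\ln N)$ for every order.

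## References

[1] S. G. Bobkov, A. Marsiglietti and J. Melbourne, Concentration functions and entropy bounds for discrete log-concave distributions, *Combin. Probab. Comput.* 31 (2022).

[2] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, *J. Funct. Anal.* 232 (2006).

[3] P. Caputo, C. Labbé and H. Lacoin, Spectral gap and cutoff phenomenon for the Gibbs sampler of ∇φ interfaces with convex potential, *Ann. Inst. H. Poincaré Probab. Statist.* 58 (2022).

[4] P. Caputo, T. M. Liggett and T. Richthammer, Proof of Aldous' spectral gap conjecture, *J. Amer. Math. Soc.* 23 (2010).

[5] P. Caputo, M. Quattropani and F. Sau, Aldous' spectral gap phenomena in stochastic exchange models, arXiv:2609.10450.

[6] M. Cryan, M. Dyer, L. A. Goldberg, M. Jerrum and R. Martin, Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows, *SIAM J. Comput.* 36 (2006).

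[7] S. DeSalvo and J. Y. Zhao, Random sampling of contingency tables via probabilistic divide-and-conquer, arXiv:1507.00070.

[8] M. Dyer and C. Greenhill, Polynomial-time counting and sampling of two-rowed contingency tables, *Theoret. Comput. Sci.* 246 (2000).

[9] B. Efron, Increasing properties of Pólya frequency functions, *Ann. Math. Statist.* 36 (1965).

[10] D. Hernek, Random generation of 2×n contingency tables, *Random Structures Algorithms* 13 (1998).

[11] S. Kijima and T. Matsui, Polynomial time perfect sampling algorithm for two-rowed contingency tables, METR 2003-15, University of Tokyo, 2003.

[12] S. Kim, M. Quattropani and F. Sau, Spectral gap of the KMP and other stochastic exchange models on arbitrary graphs, arXiv:2505.02400.

[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.

[14] S. L. Lu and H.-T. Yau, Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics, *Comm. Math. Phys.* 156 (1993).

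[15] L. Miclo, An example of application of discrete Hardy's inequalities, *Markov Process. Related Fields* 5 (1999).

[16] B. Muckenhoupt, Hardy's inequality with weights, *Studia Math.* 44 (1972).

[17] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint, github.com/openai/math, 2026.

[18] J. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms* 9 (1996).

[19] J. Quastel and H.-T. Yau, Poincaré inequalities for inhomogeneous Bernoulli measures, preprint.

[20] D. B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, *Ann. Appl. Probab.* 14 (2004).
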